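# An Isoperimetric Inequality for the Airy Kernel on Large Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** At the edge of the spectrum of the Gaussian Unitary Ensemble, the probability that a set $J$ contains no eigenvalue is the Fredholm determinant of the Airy kernel on $J$. For a half-line, Tracy and Widom evaluated it in terms of Painlevé II. We measure sets by the limiting density $\pi^{-1}\sqrt{-x}$ on $x<0$ and prove that, once the measure exceeds an absolute constant, the half-line is the unique minimizer of the determinant among all Borel sets of that measure. The Painlevé formula is therefore an exact lower bound. It follows that any set containing $N$ eigenvalues on average is empty with probability at least $\exp(-3\pi^2N^2/16-O(N\log N))$ as $N\to\infty$, and that $3\pi^2/16$ is best possible. Examples show that the exact inequality can fail for small sets and for the thinned process, and that it fails if the limiting density is replaced by the true one.

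## I. INTRODUCTION AND SUMMARY OF RESULTS

### A. Introduction

The eigenvalues of the Gaussian Unitary Ensemble (GUE), scaled at the edge of the spectrum, converge to the determinantal process with the Airy kernel

$$K(x,y)=\frac{\mathrm{Ai}(x)\mathrm{Ai}'(y)-\mathrm{Ai}'(x)\mathrm{Ai}(y)}{x-y}=\int_0^\infty \mathrm{Ai}(x+z)\mathrm{Ai}(y+z)\,dz .$$

The expected number of points in a Borel set $J$ is $N(J)=\int_JK(x,x)\,dx$. When this is finite, we write $D(J;\lambda)$ for the determinant of $I-\lambda K$ on $L^2(J)$. Then $D(J)=D(J;1)$ is the probability that $J$ is empty.

Tracy and Widom [1] found a system of partial differential equations for $D(J)$ when $J$ is a finite union of intervals. For a half-line they reduced it to

$$F(s):=D((s,\infty))=\exp\Big(-\int_s^\infty(x-s)\,q(x)^2\,dx\Big),\tag{1.1}$$

where $q''=xq+2q^3$ and $q\sim\mathrm{Ai}$ at $+\infty$. They also obtained, as $s\to-\infty$,

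$$\frac{F'(s)}{F(s)}=\frac{s^2}{4}-\frac1{8s}+O(s^{-4}),\qquad F(s)\sim\tau_0\,|s|^{-1/8}e^{-|s|^3/12}.\tag{1.2}$$

A rigorous treatment, which includes their conjectured value $\tau_0=2^{1/24}e^{\zeta'(-1)}$, is in [2]. Asymptotics have since been found for dilations of fixed configurations of one or two intervals; see [3, 4]. These results do not bound $D(J)$ uniformly in the shape of $J$. We ask whether any set, however irregular, can be harder to empty than the half-line of the same size.

The closest results known to us concern concentration operators. Abreu and Speckbacher [5] proved the Donoho–Stark conjecture that intervals maximize the largest eigenvalue of the sine kernel. Their general theorem measures sets by $dx/v(x)$, with $v$ a polynomial of degree at most two, and they give the Airy kernel as an example in which no maximizer exists. For the Fock space, discs maximize the largest eigenvalue, by Nicola and Tilli [6], and every partial sum of the eigenvalues, by Abreu [7]. The sine and Fock kernels have constant density and a transitive symmetry group. The Airy kernel has neither, and our argument is of a different kind.

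### B. The lower bound

As $x\to-\infty$,

$$K(x,x)=\pi^{-1}\sqrt{-x}+O(|x|^{-1}).\tag{1.3}$$

The leading term is the edge of the semicircle law, and we use it to define the *mass* of $J$:

$$M(J)=\frac1\pi\int_{J\cap(-\infty,0)}\sqrt{-x}\,dx .$$

For $s\le 0$ the half-line $(s,\infty)$ has mass $\frac{2}{3\pi}|s|^{3/2}$.

**Theorem 1.** *There is an absolute constant $s_0<0$ with the following property. If $s\le s_0$ and $J$ is a Borel set with $M(J)\le\frac2{3\pi}|s|^{3/2}$, then*

$$D(J)\ \ge\ F(s).\tag{1.4}$$

*Equality holds only if $J=(s,\infty)$ up to a null set.*

The set $J$ may have infinitely many components and need not be bounded below. We have not computed $s_0$. For sets of every size there are the following consequences.

**Corollary.** *There is an absolute constant $C>0$ such that, for every Borel set $J$ of finite mass, with $M=M(J)$ and $N=N(J)$,*

$$D(J)\ge C^{-1}(1+M)^{-1/12}\exp\Big(-\frac{3\pi^2}{16}M^2\Big),\tag{1.5}$$

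$$\log D(J)\ge-\frac{3\pi^2}{16}N^2-CN\log(2+N).\tag{1.6}$$

*Half-lines attain (1.5) up to the value of $C$, and the coefficient $3\pi^2/16$ in (1.6) cannot be lowered.*

For comparison, a long interval in the bulk of the spectrum has the smaller coefficient $\pi^2/8$ [8].

### C. Limits of the inequality

Theorem 1 assumes that the mass is large, takes $\lambda=1$, and measures size by $M$ and not by $N$. None of these features can simply be removed.

**Theorem 2.** *In each of the following cases there is a union $J$ of at most three intervals with $D(J;\lambda)<D((s,\infty);\lambda)$ and with the stated size:*

*(a) $\lambda=1$, $s=-1/4$, and $M(J)=M((s,\infty))$;*

*(b) any $0<\lambda\le1/10$, any $s\le-1/4$, and $M(J)=M((s,\infty))$;*

*(c) $\lambda=1$, any real $s$, and $N(J)=N((s,\infty))$.*

### D. The method

An extremal set is a superlevel set of the diagonal of its own resolvent kernel, divided by the density. This step is standard in concentration problems; compare [5, 9]. The level $c$ is a Lagrange multiplier. As in the theory of isoperimetric profiles, it controls the derivative of the extremal value with respect to the mass, so the problem is to bound $c$.

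We do this with the loop equation of the ensemble conditioned to leave $J$ empty (see [10] for the use of such equations). The fluctuation term in this equation comes from an operator of rank one. For an extremal set, it costs no more than adding mass of order $1/c$ to $J$. This is accurate enough to show that a competitor of the half-line can only be a half-line with very small holes. A test function then rules out the holes.

Section II derives the inequality we need from the loop equation, and Section III applies it to extremal sets. Section IV completes the proofs.

## II. AN INEQUALITY FOR THE RESOLVENT KERNEL

### A. Preliminaries

On the real space $L^2(\mathbb R)$ the operator $K$ is an orthogonal projection [1, Sec. IV B]. Its range $\mathcal H$ consists of entire functions, and $h(x)=(h,K_x)$ for $h\in\mathcal H$, where $K_x=K(\cdot,x)$.

Let $\sigma:\mathbb R\to[0,1]$ be measurable, with $\int\sigma(x)K(x,x)\,dx<\infty$. The operator

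$$T_\sigma=\int\sigma(x)\,K_x\otimes K_x\,dx$$

on $\mathcal H$ is nonnegative and trace class, and $(h,T_\sigma h)=\int\sigma h^2$. Since $\sigma<1$ on a set of positive measure and the elements of $\mathcal H$ are entire, $\|T_\sigma\|<1$. Put

$$\Phi(\sigma)=-\log\det(I-T_\sigma),\qquad R(x,y)=\big(K_x,(I-T_\sigma)^{-1}K_y\big),\qquad r(x)=R(x,x).$$

Then $\Phi(\lambda\chi_J)=-\log D(J;\lambda)$. The function $R$ is the reproducing kernel of $\mathcal H$ for the squared norm $\int(1-\sigma)h^2$. Hence

$$h(x)^2\le r(x)\int(1-\sigma)h^2,\qquad R(x,y)^2\le r(x)r(y),\qquad\int(1-\sigma(y))R(x,y)^2\,dy=r(x).\tag{2.1}$$

For $\sigma=\chi_J$ it extends the resolvent kernel of [1]: if $K_J$ denotes $K$ acting on $L^2(J)$, then

$$R(x,y)=K(x,y)+\big(K_x,(I-K_J)^{-1}K_y\big)_{L^2(J)}.\tag{2.2}$$

We also have

$$1\le\frac{r(x)}{K(x,x)}\le\frac1{1-\|T_\sigma\|},\qquad\lim_{x\to\pm\infty}\frac{r(x)}{K(x,x)}=1.\tag{2.3}$$

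The first inequality is strict unless $\sigma=0$ almost everywhere. For the limit, the asymptotics of $\mathrm{Ai}$ give $K(x,y)/\sqrt{K(x,x)}\to0$ for each fixed $y$. So the unit vectors $K_x/\|K_x\|$ tend weakly to zero, while $(I-T_\sigma)^{-1}-I$ is compact.

Finally, if $\tilde\sigma$ is another such function, then

$$\Phi(\tilde\sigma)\ge\Phi(\sigma)+\int(\tilde\sigma-\sigma)\,r\,dx,\tag{2.4}$$

where $r$ belongs to $\sigma$. This is the inequality $-\log\det(I-X)\ge\operatorname{tr}X$ for $X=(I-T_\sigma)^{-1/2}(T_{\tilde\sigma}-T_\sigma)(I-T_\sigma)^{-1/2}$.

### B. Derivation of the inequality

**Lemma 1.** *Let $J=\bigcup_{j=1}^m(a_{2j-1},a_{2j})$, where $-\infty<a_1<\dots<a_{2m}\le\infty$, and let $\sigma=\chi_J$. For every $x\in J$,*

$$x+\sum_j(-1)^j\frac{r(a_j)}{a_j-x}\ \le\ \int_{J^c}\Big(\frac1{x-y}+\frac{r'(x)}{2r(x)}\Big)^2\,\frac{R(x,y)^2}{r(x)}\,dy,\tag{2.5}$$

*where the sum is over the finite endpoints.*

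**Proof.** Suppose first that $J$ is bounded. In the edge variable, the weight of the $n\times n$ GUE is a constant times $e^{-V}$, where

$$V(y)=2n^{1/3}y+\tfrac12n^{-1/3}y^2 .$$

Let $\mathcal H_n$ consist of the polynomials of degree less than $n$, multiplied by $e^{-V/2}$. Let $R_n$ be its reproducing kernel as a subspace of $L^2(J^c)$, and put $r_n(x)=R_n(x,x)$. Take random points $y_1,\dots,y_n\in J^c$ with density $P$ proportional to $\prod_{i<k}(y_i-y_k)^2\prod_i e^{-V(y_i)}$. Their correlation functions are the determinants of $R_n$.

Set

$$\varphi(y)=\frac1{x-y},\qquad G=\sum_i\varphi(y_i)-\tfrac12V'(x).$$

Write $\langle\cdot\rangle$ for the average with respect to the probability density $R_n(x,y)^2/r_n(x)$ on $J^c$. We compute the second moment and the mean of $G$, and then bound its variance.

Integrate $\sum_i\partial_{y_i}(\varphi(y_i)P)$ over $(J^c)^n$, using

$$\varphi'=\varphi^2,\qquad\frac{\varphi(y)-\varphi(z)}{y-z}=\varphi(y)\varphi(z),\qquad V'(y)\varphi(y)=V'(x)\varphi(y)-V''.$$

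The integral equals $\mathbf E\,G^2-\frac14V'(x)^2+nV''$. It also equals the sum of the boundary terms, which is $\sum_j(-1)^{j+1}\varphi(a_j)r_n(a_j)$. Therefore

$$\mathbf E\,G^2=x+\frac{x^2}{4n^{2/3}}+\sum_j(-1)^j\frac{r_n(a_j)}{a_j-x}.\tag{2.6}$$

The formulas expressing the one- and two-point functions as integrals of $P$ remain valid, by analyticity, when the variable $x$ lies in $J$. Differentiating the first of them in $x$ gives

$$r_n'(x)=-V'(x)r_n(x)+2\int_{J^c}\varphi(y)\big(r_n(x)r_n(y)-R_n(x,y)^2\big)\,dy .$$

With $\gamma=r_n'(x)/2r_n(x)$, this says that

$$\mathbf E\,G=\gamma+\langle\varphi\rangle.\tag{2.7}$$

Regard $R_n$ as a projection on $L^2(J^c)$. For any orthonormal basis $h_1,\dots,h_n$ of $\mathcal H_n$,

$$\operatorname{Var}G=\operatorname{tr}(R_n\varphi^2R_n)-\operatorname{tr}\big((R_n\varphi R_n)^2\big)=\sum_k\|(I-R_n)\varphi h_k\|^2 .$$

Choose $h_1=R_n(\cdot,x)/\sqrt{r_n(x)}$. The other $h_k$ then vanish at $x$, so $\varphi h_k\in\mathcal H_n$, and only the first term survives. Thus

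$$\operatorname{Var}G\le\|(\varphi-\langle\varphi\rangle)h_1\|^2=\langle\varphi^2\rangle-\langle\varphi\rangle^2.\tag{2.8}$$

By (2.7) and (2.8), the right side of (2.6) is at most $\langle(\varphi+\gamma)^2\rangle$.

Now let $n\to\infty$. The scaled GUE kernel converges to $K$ locally uniformly on $\mathbb C^2$ [11, Sec. 3.7]. By (2.2) and its analogue for $R_n$, we have $R_n\to R$ in the same sense. The densities defining $\langle\cdot\rangle$ converge pointwise to $R(x,y)^2/r(x)$, which is a probability density on $J^c$ by (2.1). By Scheffé's lemma they converge in $L^1$. Since $\varphi$ is bounded on $J^c$, (2.5) follows.

For unbounded $J$, let $a_{2m}\to\infty$. Then $T_\sigma$ converges in norm, $R$ converges locally uniformly on $\mathbb C^2$, and $r(a_{2m})\to0$ by the upper bound in (2.3). Scheffé's lemma applies again. ∎

## III. THE EXTREMAL SETS

### A. Existence and form

To keep mass from escaping to $-\infty$, we increase the density slightly far out. For $L\ge2$ put $\eta=L^{-3}$ and

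$$\rho(t)=\sqrt t\,\big(1+(t/L-1)_+^2\big)^{\eta/4},\qquad\psi=\rho'/\rho\qquad(t>0).$$

Then $\rho(t)\ge\sqrt t$, with equality for $t\le L$. As $t\to\infty$ we have $\rho(t)/\sqrt t\to\infty$ and $\rho(t)/t\to0$. With $w=(t/L-1)_+$,

$$\psi(t)=\frac1{2t}+\frac{\eta}{2L}\,\frac{w}{1+w^2}.$$

Since $\eta\le1/8$, it follows that

$$\psi\text{ is strictly decreasing},\qquad\tfrac12\le t\psi(t)\le\tfrac12+\eta.\tag{3.1}$$

All constants below, including those implied by $O(\cdot)$, are independent of $L$.

For $0<b\le L$, let $S(b)$ be the set of measurable $\sigma:\mathbb R\to[0,1]$ such that

$$\int_0^\infty\sigma(-t)\rho(t)\,dt\le\tfrac23b^{3/2}.$$

Define

$$U(b)=\sup_{\sigma\in S(b)}\Phi(\sigma),\qquad U_0(b)=-\log F(-b).$$

The half-line $(-b,\infty)$ is admissible, so $U\ge U_0$. We write

$$\partial U(b)=\limsup_{\delta\downarrow0}\frac{U(b)-U(b-\delta)}{\delta}.$$

**Lemma 2.** *The function $U$ is continuous on $(0,L]$, and the supremum is attained. Every maximizer is, almost everywhere, the indicator of a set*

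$$J=(a_1,a_2)\cup\dots\cup(a_{2m-1},\infty),\qquad a_1<\dots<a_{2m-1}<0 .$$

*Here $a_1\le-b$, with equality if $m=1$. There is a number $c>0$ such that*

$$r(x)\ge c\rho(-x)\ \text{ on }J\cap(-\infty,0),\qquad r(x)\le c\rho(-x)\ \text{ on }J^c,\tag{3.2}$$

*and*

$$\partial U(b)\le c\sqrt b.\tag{3.3}$$

**Proof.** The set $S(b)$ is weak-* sequentially compact in $L^\infty$. Since $K(-t,-t)=o(\rho(t))$, the contribution of $|x|>X$ to $T_\sigma$ tends to zero in trace norm as $X\to\infty$, uniformly on $S(L)$. On $[-X,X]$ the function $K_x\otimes K_x$ is continuous in trace norm, so it is a uniform limit of step functions. Hence $\sigma\mapsto T_\sigma$ takes weak-* convergent sequences in $S(L)$ to sequences converging in trace norm. This gives the existence of a maximizer and the right continuity of the nondecreasing function $U$.

By (2.4), a maximizer $\sigma$ also maximizes the linear functional $\tilde\sigma\mapsto\int\tilde\sigma r$ on $S(b)$. The ratio $r(-t)/\rho(t)$ is positive. It tends to $\infty$ as $t\to0$ and, by (2.3), to $0$ as $t\to\infty$. It is analytic on $(0,L]$ and on $[L,\infty)$, so it takes each value finitely often.

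Therefore $\sigma=1$ on $(0,\infty)$, and on the negative axis $\sigma$ is the indicator of the set where the ratio exceeds a level $c>0$, with the mass constraint an equality. This proves the assertions about $J$ and (3.2). In particular $r(a_j)=c\rho(-a_j)$.

Now move $a_1$ to the right until the mass has dropped to $\frac23(b-\delta)^{3/2}$. By (2.4), $\Phi$ decreases by at most the integral of $r$ over the interval removed, which is $c\sqrt b\,\delta+o(\delta)$. This gives (3.3) and left continuity. ∎

### B. A rearrangement lemma

For $p>0$ put

$$\omega_0(t)=\frac{t+p}{2t(t-p)^2},\qquad\text{so that}\qquad\omega_0(t)\sqrt t=\frac d{dt}\,\frac{\sqrt t}{p-t}.$$

**Lemma 3.** *Let $B>0$, and let $\theta:(0,\infty)\to[0,1]$ be measurable with $\int_0^\infty(1-\theta)\sqrt t\,dt\le\frac23B^{3/2}$. Put $W=\int_0^\infty\theta\,\omega_0\sqrt t\,dt$. Then*

$$W\ge\frac{\sqrt B}{B-p}+\frac1{24p^2}\int_0^p\theta\sqrt t\,dt\qquad\text{if }p\le2B/3,\tag{3.4}$$

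$$W\ge4.1\,p\,B^{-3/2}\qquad\text{if }p\ge2B/3.\tag{3.5}$$

**Proof.** By scaling we may take $p=1$. For $\Lambda>0$ let

$$g(\Lambda)=\int_0^\infty\min(\omega_0,\Lambda)\sqrt t\,dt .$$

Since $\theta\omega_0+(1-\theta)\Lambda\ge\min(\omega_0,\Lambda)+\theta(\omega_0-\Lambda)_+$, we have

$$W\ge g(\Lambda)-\tfrac23\Lambda B^{3/2}+\int_0^\infty\theta\,(\omega_0-\Lambda)_+\sqrt t\,dt.\tag{3.6}$$

The function $\omega_0$ decreases on $(1,\infty)$, and $\omega_0(3/2)=10/3$. On $(0,1)$ we have $t(1-t)^2\le4/27$, and so $\omega_0\ge\frac{27}8=\frac{10}3+\frac1{24}$ there.

If $B\ge3/2$, take $\Lambda=\omega_0(B)$. The set where $\omega_0>\Lambda$ is $(0,B)$, so

$$g(\Lambda)=\tfrac23\Lambda B^{3/2}+\frac{\sqrt B}{B-1}.$$

Now (3.6) gives (3.4). The case $B=3/2$ also shows that $g(10/3)=\frac{16}3\sqrt{3/2}>2\sqrt{10}$.

For $\Lambda\ge10/3$ put $d=\sqrt{5/(6\Lambda)}\le1/2$. Then $\omega_0>\Lambda$ on $(1-d,1+d)$, and hence

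$$g'(\Lambda)\ge\int_{1-d}^{1+d}\sqrt t\,dt\ge\big(\sqrt{1/2}+\sqrt{3/2}\,\big)d\ge\sqrt{3/\Lambda}.$$

Thus $g(\Lambda)\ge2\sqrt{3\Lambda}$ for all $\Lambda\ge10/3$. If $B\le3/2$, take $\Lambda=45/(4B^3)\ge10/3$ in (3.6). This gives $W\ge(\sqrt{135}-7.5)B^{-3/2}$, which proves (3.5). ∎

### C. The multiplier of a disconnected maximizer

If $m=1$, then $c\sqrt b=r(-b)=U_0'(b)$. By (1.2) this is slightly larger than $b^2/4$ when $b$ is large. The next lemma puts every other maximizer on the opposite side of $b^2/4$.

**Lemma 4.** *Let $J$ and $c$ be as in Lemma 2, and suppose that $m\ge2$.*

*(i) The number $c$ is bounded, uniformly in $L$, when $b$ stays in a compact subset of $(0,\infty)$.*

*(ii) There is an absolute constant $b_1$ such that $c\sqrt b<b^2/4$ whenever $b_1\le b\le L$.*

**Proof.** Write $t_j=-a_j$, so that $t_1\ge b$ and $t_1>t_2>0$.

*Choice of a point.* By (3.2),

$$-\frac{r'(a_1)}{r(a_1)}\le\psi(t_1),\qquad-\frac{r'(a_2)}{r(a_2)}\ge\psi(t_2).$$

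By (3.1), $\psi(t_1)<\psi(t_2)$ and $\psi(t_1)\le\psi(b)=1/(2b)$. Choose $\beta\in(\psi(t_1),\psi(t_2))$ with $\beta<1/b$. There is then a point $x=-p\in(a_1,a_2)$ at which $r'(x)/r(x)=-\beta$. We apply Lemma 1 at this point.

*The basic inequality.* Let $E=\{t:-t\in J^c\}\subset(0,\infty)$, and put

$$\omega(t)=\frac1{\rho(t)}\,\frac d{dt}\,\frac{\rho(t)}{p-t}=\frac1{(t-p)^2}-\frac{\psi(t)}{t-p}.$$

By (3.1), $\omega\ge(1-2\eta)\omega_0$. Since $r(a_j)=c\rho(t_j)$, the left side of (2.5) equals

$$-p+c\sum_j(-1)^j\frac{\rho(t_j)}{p-t_j}=-p+c\int_E\omega\rho\,dt .$$

Every $t\in E$ satisfies $t\ge t_1$ or $t\le t_2$. In both cases $\psi(t)-\beta$ and $t-p$ have opposite signs, and so

$$\Big(\frac1{t-p}-\frac\beta2\Big)^2=\omega(t)+\frac{\psi(t)-\beta}{t-p}+\frac{\beta^2}4\le\omega(t)+\frac1{4b^2}.$$

Put $e(t)=R(x,-t)^2/r(x)$. By (2.1) and (3.2), we have $\int_Ee=1$ and $0\le e\le c\rho$ on $E$. Define $\theta=1-e/(c\rho)$ on $E$ and $\theta=0$ elsewhere. Then $0\le\theta\le1$, and (2.5) gives

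$$c\int_0^\infty\theta\,\omega\rho\,dt\le p+\frac1{4b^2}.$$

Define $B$ by

$$\tfrac23B^{3/2}=\int_0^\infty(1-\theta)\rho\,dt=\tfrac23b^{3/2}+\frac1c.\tag{3.7}$$

Because $\rho\ge\sqrt t$, Lemma 3 applies to $\theta$ with this $B$. With $c_1=(1-2\eta)c$ we obtain

$$c_1W\le p+\frac1{4b^2}.\tag{3.8}$$

*Proof of (i).* Each of (3.4) and (3.5) implies both $W\ge4pB^{-3/2}$ and $W\ge B^{-1/2}$. Hence

$$c_1\le\frac{B^{3/2}}4+\frac{\sqrt B}{4b^2}.$$

If $c\ge1$, then $B^{3/2}\le b^{3/2}+3/2$. Since $c_1\ge3c/4$, (i) follows.

*Proof of (ii): the holes are small.* Suppose that $b$ is large and that $c\ge b^{3/2}/4$. From (3.7) and $\eta\le b^{-3}$ we get

$$B=b+O(b^{-2}),\qquad c_1\sqrt B\ge\frac{B^2}4-O(b^{-1}).\tag{3.9}$$

If $p\ge2B/3$, then (3.5) and (3.8) give $(1.025-O(b^{-3}))\,p\le p+1/(4b^2)$, which is false for large $b$. So $p<2B/3$.

Put $\mu=\int_0^p\theta\sqrt t\,dt$. Insert (3.4) into (3.8) and multiply by $B-p$, which lies between $B/3$ and $B$. The result is

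$$c_1\sqrt B+\frac{c_1\mu}{32B}\le p(B-p)+\frac B{4b^2}\le\frac{B^2}4+O(b^{-1}).$$

Comparison with (3.9) shows that

$$c=O(b^{3/2}),\qquad c\mu=O(1).\tag{3.10}$$

The half-line $(a_1,\infty)$ is obtained from $J$ by filling the holes, which correspond to $E\cap(0,p)$. There $\rho=\sqrt t$, because $p<b\le L$. So

$$\int_{E\cap(0,p)}\rho\,dt\le\mu+\frac1c=O(b^{-3/2}).$$

Hence $\frac23t_1^{3/2}\le\int_0^{t_1}\rho\,dt\le\frac23b^{3/2}+O(b^{-3/2})$, that is, $t_1=b+O(b^{-2})$. Using $U\ge U_0$ and (1.2), we conclude that

$$\log\frac{D(J)}{F(a_1)}=U_0(t_1)-U(b)\le U_0(t_1)-U_0(b)=O(1).\tag{3.11}$$

*Proof of (ii): filling the holes has a large effect.* Let $A$ and $A_1$ be the operators $I-T_\sigma$ for the sets $J$ and $(a_1,\infty)$ respectively. Then $A\ge A_1>0$. The operator $A_1^{-1/2}AA_1^{-1/2}$ is at least $I$, so its determinant is at least its norm. With (2.1) this gives, for every nonzero $h\in\mathcal H$,

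$$\frac{D(J)}{F(a_1)}\ge\frac{\int_{J^c}h^2}{\int_{-\infty}^{a_1}h^2}\ge\frac{h(a_2)^2}{r(a_2)\int_{-\infty}^{a_1}h^2}.\tag{3.12}$$

Let $z,z'$ be consecutive zeros of $\mathrm{Ai}$ with $a_2$ in the closed interval between them. If $a_2$ lies to the right of all the zeros, take the two largest. Set

$$h(y)=\frac{\mathrm{Ai}(y)}{(y-z)(y-z')}.$$

This is a linear combination of $K_z$ and $K_{z'}$, so it belongs to $\mathcal H$.

For $t\ge1$, $\mathrm{Ai}(-t)$ is an amplitude comparable to $t^{-1/4}$ times the sine of a phase whose derivative is comparable in modulus to $t^{1/2}$ [12, Sec. 9.8]. So on the negative axis $|\mathrm{Ai}(y)|$ is at least a constant times the distance from $y$ to the nearest zero. Both $z$ and $z'$ lie within distance $5$ of $a_2$. Hence $|h(a_2)|$ is bounded below by a positive absolute constant.

On the other hand $a_2-a_1\ge b-2B/3\ge b/4$, so $\int_{-\infty}^{a_1}h^2=O(b^{-3})$. Also $r(a_2)=c\sqrt{t_2}=O(b^2)$ by (3.10). The right side of (3.12) is therefore at least a positive constant times $b$. For large $b$ this contradicts (3.11). ∎

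## IV. THE LOWER BOUND AND ITS LIMITS

### A. Proof of the inequality

By (1.2) we may enlarge $b_1$ so that $b_1\ge2$ and

$$U_0'(b)\ge\frac{b^2}4+\frac1{10b}\qquad(b\ge b_1).\tag{4.1}$$

Let $L\ge b_1$. We shall use the standard fact that, for a continuous function, a continuous upper bound on the Dini derivative $\partial$ may be integrated.

First we bound $U(b_1)$ independently of $L$. We have

$$K(0,0)=\mathrm{Ai}'(0)^2<0.067,\qquad 0\le-\frac d{dx}K(x,x)=\mathrm{Ai}(x)^2<0.29,$$

and $\int_0^\infty K(x,x)\,dx=-\frac13\mathrm{Ai}(0)\mathrm{Ai}'(0)<0.031$. Therefore

$$K(-\tfrac14,-\tfrac14)<0.14,\qquad\int_{-1/4}^\infty K(x,x)\,dx<0.07.\tag{4.2}$$

The ratio $K(-t,-t)/\sqrt t$ is bounded for $t\ge1/4$. So there is an absolute constant $b_0\in(0,1)$ such that $\operatorname{tr}T_\sigma\le1/2$ on $S(b_0)$, and then $U(b_0)\le\log2$.

On $[b_0,b_1]$ the quantity $c\sqrt b$ in (3.3) is bounded. This follows from Lemma 4(i) if $m\ge2$, and from $c\sqrt b=U_0'(b)$ if $m=1$. Hence $U(b_1)\le C_1$ for an absolute constant $C_1$.

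Now put $\Delta=U-U_0\ge0$. If $b\in[b_1,L]$ and $\Delta(b)>0$, a maximizer has $m\ge2$. Then (3.3), Lemma 4(ii) and (4.1) give

$$\partial\Delta(b)\le-\frac1{10b}.$$

So $\Delta$ decreases on every subinterval of $[b_1,L]$ on which it is positive. It follows that if $\Delta(b)>0$, then $\Delta$ is positive on all of $[b_1,b]$, and

$$0<\Delta(b)\le C_1-\tfrac1{10}\log(b/b_1).$$

With $b_2=b_1e^{10C_1}$, we have proved that

$$U(b)=U_0(b)\qquad(b_2\le b\le L).\tag{4.3}$$

Let $b\ge b_2$, and let $J$ be a Borel set with $M(J)\le\frac2{3\pi}b^{3/2}$. For $L\ge b$ the indicator of $J\cap(-L,\infty)$ belongs to $S(b)$. By (4.3), $D(J\cap(-L,\infty))\ge F(-b)$. As $L\to\infty$ the corresponding operators converge in trace norm, since $N(J)<\infty$ by (1.3). This proves (1.4) for $s\le-b_2$.

### B. The case of equality

Take $s_0=-b_2-1$. Suppose that $b\ge-s_0$, that $M(J)\le\frac2{3\pi}b^{3/2}$, and that $D(J)=F(-b)$.

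We first show that $J$ is bounded below, up to a null set. Put

$$J_X=J\cap(-X,\infty),\qquad\nu_X=\pi M(J\setminus J_X),$$

and suppose that $\nu_X>0$ for all $X$. As $X\to\infty$ we have $\nu_X\to0$. By (2.4), (2.3) and (1.3),

$$\log\frac{D(J_X)}{D(J)}\le\int_{J\setminus J_X}r\,dx=\big(\pi^{-1}+o(1)\big)\nu_X .$$

The inequality (1.4), applied to $J_X$, gives

$$\log\frac{D(J_X)}{D(J)}\ge\big(U_0'(b)/\sqrt b+o(1)\big)\nu_X .$$

These are incompatible, because $U_0'(b)/\sqrt b>b^{3/2}/4>1/\pi$.

So $\chi_J\in S(b)$ for large $L$, and by (4.3) it is a maximizer. If $m\ge2$, then (3.3) and Lemma 4(ii) give $\partial U(b)<b^2/4<U_0'(b)$, contrary to (4.3). Thus $m=1$, and $J=(-b,\infty)$ up to a null set. This completes the proof of Theorem 1.

### C. Proof of the Corollary

If $M=\frac2{3\pi}|s|^{3/2}$, then $|s|^3/12=3\pi^2M^2/16$ and $|s|^{-1/8}=(3\pi M/2)^{-1/12}$. For large $M$, (1.5) and its sharpness therefore follow from Theorem 1 and (1.2). For bounded $M$, apply Theorem 1 with one fixed, sufficiently negative $s$.

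For $X\ge1$, (1.3) gives

$$|N(J)-M(J)|\le C\big(1+\log X+X^{-3/2}M\big).$$

The three terms come from $x>-1$, from $-X<x\le-1$ and from $x\le-X$. Taking $X=(2+M)^{2/3}$, we find that $M=N+O(\log(2+N))$.

With (1.5) this proves (1.6) for $N\ge1/2$. For $N<1/2$ use $D(J)\ge1-N$. The same relation between $M$ and $N$, applied to half-lines, shows that $3\pi^2/16$ cannot be lowered.

### D. The examples

We now prove Theorem 2. Let $r$ belong to $\sigma=\lambda\chi_{(s,\infty)}$. By (2.4), it is enough to find a set $J$ of the required size such that

$$\int_Jr\,dx>\int_s^\infty r\,dx.\tag{4.4}$$

In cases (a) and (b) we have $\|T_\sigma\|\le1/10$. In case (a) this follows from the trace bound in (4.2), and in case (b) from $\lambda\le1/10$. So (2.3) and (4.2) give

$$r(-\tfrac14)<\frac{0.14}{0.9}<\frac{0.98}{2\pi}.$$

Thus $\pi r(x)/\sqrt{-x}<0.98$ near $x=-1/4$, whereas this ratio tends to $1$ as $x\to-\infty$. Remove a short interval $(-\frac14,-\frac14+\varepsilon)$ from the half-line, and add an interval of the same mass far to the left. The resulting set satisfies (4.4).

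In case (c), the ratio $r(x)/K(x,x)$ is strictly greater than $1$ at $x=s$ and tends to $1$ as $x\to+\infty$. Take $J=(s-\varepsilon,X)$, with $X$ large and $\varepsilon$ determined by $N(J)=N((s,\infty))$. Then (4.4) holds again.
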